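\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\smallskip}

\title{Coordinated Output Regulation of Heterogeneous Linear Systems
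under Arbitrary Switching among Finitely Many Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when heterogeneous linear agents can track a group
reference with individual offsets, if each agent measures a local output and
one weighted sum of relative outputs. The topology switches among finitely
many directed graphs. No dwell time, connectivity condition or bound on the
instability of the dynamics is imposed. For exact measurements, two
linear-algebraic conditions are shown to be necessary and sufficient for
solvability from every initial time. When they hold, the problem is solved by
a controller that knows neither the graphs nor the switching signal. It needs
no communication if the input of each agent affects the output sensed by its
neighbors. A second controller is given for uniformly jointly connected
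topologies with known bounds, again without dwell time. Under agentwise
conditions that are also necessary, it gives exponential convergence with a
linear gain from noise and disturbances. For output synchronization, it too
can dispense with communication under the same input condition. Both
controllers are nonlinear and use a common clock, agent labels and the models
of all agents. Examples show that linear controllers cannot give the second
result, and that with general offsets robustness can require communication.
\end{abstract}

\noindent\emph{Key words:} Heterogeneous linear systems; Coordinated output
regulation; Arbitrary switching; Relative output feedback

\section{Introduction}

A basic question in the coordination of multi-agent systems is how little
interaction is enough. For single integrators, it suffices that the union of
the graphs over bounded time intervals is connected \cite{JLM,Moreau}. The
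question is harder for general linear agents, whose errors can grow
exponentially while the network is disconnected.

Heterogeneous linear agents over jointly connected topologies are treated in
\cite{WSA,SuHuang}, where the agents exchange copies of a reference that has
no exponentially growing mode. The authors of \cite{Grip} use a high-gain
observer for agents that measure only a sum of relative outputs on a fixed
graph. Meng, Yang, Dimarogonas and Johansson \cite{Meng} add individual
offsets and switching among finitely many graphs. Their main theorem needs a
dwell time, an exchange of estimates, and graphs with a spanning tree that are
active for a sufficiently large fraction of the time. They name the relaxation
of the dwell time as a future direction.

Other results weaken some of these requirements in related settings. The
authors of \cite{CLH} allow joint connectivity for identical agents with
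relative state feedback, undirected follower graphs and a dwell time, provided
that the instability is below a threshold. In \cite{Xu}, unstable agents
discard the states of individual neighbors that are cut off from the leader,
and each follower must be reachable from the leader during part of the time.
For discrete-time distributed estimation, arbitrary instability and growing
gaps in connectivity are handled in \cite{Mitra} by exchanging estimates
together with their ages. The exchange of controller states is avoided in
\cite{Yang} for minimum-phase agents, under a dwell time and with a spanning
tree in every graph, and in \cite{Zhang} for weakly non-minimum-phase agents
on undirected graphs.

In this paper, we keep the model of \cite{Meng}, including its finite graph
set. An agent sees only a sum of relative outputs and is told neither the
weights nor the switching times, so it cannot simply select a well-informed
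neighbor. There are two contributions.

The first is a necessary and sufficient condition for solvability from every
initial time, for each switching signal and with exact measurements
(Theorem~\ref{thm:main}). For the agents covered by the design of \cite{Meng},
it is enough that the edges used at arbitrarily late times contain a spanning
tree rooted at the leader (Corollary~\ref{cor:root}). The dwell time, the
fraction of connected time and the knowledge of the graphs are thus removed.
So is the communication, when each input affects the agent's sensed output.
The agents may be exponentially unstable and non-minimum-phase.

The second is a robust design for uniformly jointly connected topologies with
known bounds and no dwell time. Under agentwise conditions that are necessary
for this class, it gives exponential convergence and a linear noise gain with
messages of the same dimension as in \cite{Meng} (Theorem~\ref{thm:robust}).
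No messages are needed under the input condition above and a nonresonance
condition, which always holds for output synchronization
(Corollary~\ref{cor:silent}).

The price is a more complex controller than that of \cite{Meng}. It is
nonlinear, its dimension grows with the number of agents, and it uses a common
clock, agent labels and all agent models. It also builds on known ideas.
Signalling through the plant comes from decentralized control \cite{KHY,AM},
the exchange of normal equations from sensor fusion \cite{XBL}, and the
polynomial separation of switched data from hybrid identification
\cite{Vidal}. Estimating a frozen parameter between resets is used in the
hybrid observer of \cite{WLM}. Our additions are carrier signals that reveal
the unknown weights under arbitrary switching, and a two-pass scheme that
scales these carriers with the unknown error.

Sections~\ref{sec:net} and \ref{sec:prob} describe the network and the
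problem. Section~\ref{sec:main} proves the solvability theorem, and
Section~\ref{sec:case} treats the two robust cases. Examples and conclusions
follow in Sections~\ref{sec:ex} and \ref{sec:con}.

\section{Network Model}\label{sec:net}

Node $0$ is the leader and nodes $1,\dots,n$ are the followers. A graph is
given by weights $a_{ij}\ge0$ with $a_{ii}=a_{0j}=0$, and it has the edge
$(j,i)$ if $a_{ij}>0$. Its grounded Laplacian $L=[l_{ij}]\in\R^{n\times n}$
has $l_{ii}=\sum_{j=0}^na_{ij}$ and $l_{ij}=-a_{ij}$ for $j\ne i$. The graph
is \emph{rooted} if every follower can be reached from node $0$. A set $\cS$
of followers is \emph{closed} if it contains every follower that has an edge
into $\cS$. A union of graphs is formed by adding their weights.

The topology at time $t$ is $G_{\sigma(t)}$, where $\{G_k\}_{k\in\Gamma}$ is a
finite set of graphs with weights $a^k_{ij}$ and grounded Laplacians
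$L_k=[l^k_{ij}]$. The signal $\sigma$ is right continuous and has finitely
many switches in each bounded interval.

\begin{lemma}\label{lem:graph}
Let $0<\alpha\le\beta$. There is $c=c(n,\alpha,\beta)$ such that
$\max_{j\in\cS}|y_j|\le c\max_{j\in\cS}|(Ly)_j|$ for every rooted graph with
nonzero weights in $[\alpha,\beta]$, every nonempty closed set $\cS$ and every
$y\in\R^n$.
\end{lemma}
\begin{proof}
The grounded Laplacian of a rooted graph is nonsingular
\cite[Lemma~2]{Meng}. Since $\cS$ is closed, $l_{jm}=0$ for $j\in\cS$ and
$m\notin\cS$. Thus $L$ is block triangular and its principal block on $\cS$ is
nonsingular. The matrices $L$ in question form a compact set, so the inverses
of these blocks are uniformly bounded.
\end{proof}

We write $|\cdot|$ for the Euclidean norm, the induced matrix norm and the
Lebesgue measure, $Q^\dagger$ for the pseudoinverse, and $\iota_j$ for the
$j$th unit vector. Tuples of vectors are stacked as columns. The
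\emph{exponents} of a function $\sum_\mu f_\mu(t)e^{\mu t}$ with polynomial
$f_\mu$ are the $\mu$ with $f_\mu\neq0$.

\section{Problem Formulation}\label{sec:prob}

\subsection{Agent Dynamics}

As in \cite{Meng}, the agents, their individual exosystems and the group
exosystem are
\[
\dot x_i=A_ix_i+B_iu_i,\qquad \dot\omega_i=S_i\omega_i,\qquad
\dot x_0=A_0x_0 .
\]
For $z_i=(x_i,\omega_i,x_0)$ we write this as $\dot z_i=\cA_iz_i+\cB_iu_i$,
where $\cA_i=\operatorname{diag}(A_i,S_i,A_0)$. The network state is
$z=(x_0,x_1,\omega_1,\dots,x_n,\omega_n)$, with block diagonal system matrix
$\cA$. Define $P_i$ by $z_i=P_iz$, so that $P_i\cA=\cA_iP_i$. Let $\cX_i^-$
and $\cX_i^+$ be the spectral subspaces of $\cA_i$ for the open left and the
closed right half plane.

\subsection{Control Architecture}

Let $y_{di}=C_{di}x_i\in\R^p$ and $y_{d0}=C_0x_0$. Put
$e_{di}=y_{di}-y_{d0}=\cC_{di}z_i$. Agent $i$ measures
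\[
y_{si}=C_{si}x_i+C_{wi}\omega_i=\cC_{si}z_i,\qquad
\zeta_i=\sum_{j=0}^na_{ij}^{\sigma(t)}(y_{di}-y_{dj})=H_{i\sigma(t)}z,
\]
where $H_{ik}=\sum_{j=1}^nl^k_{ij}\cC_{dj}P_j$. In \cite{Meng}, it also
produces a message $\widehat y_i\in\R^p$ and receives
$\widehat\zeta_i=\sum_{j=0}^na_{ij}^{\sigma(t)}(\widehat y_i-\widehat y_j)$,
with $\widehat y_0=0$. Our controllers use only $y_{si}$ and
\begin{equation}\label{eq:rho}
\rho_i=\zeta_i-\widehat\zeta_i=\sum_{j=1}^nl_{ij}^{\sigma(t)}v_j,\qquad
v_j=e_{dj}-\widehat y_j .
\end{equation}
Agent $i$ is \emph{silent} if $\widehat y_i\equiv0$. If all agents are silent,
then $\rho_i=\zeta_i$ and there is no communication. Agent $i$ is
\emph{visible} if $C_{di}(sI-A_i)^{-1}B_i\not\equiv0$.

For necessity we admit a much larger class. Fix $\sigma$ and an initial time
$t_0$, and consider the union of the graphs active on $[t_0,\infty)$. In a
\emph{distributed controller}, $u_i$ is any causal function of the signals
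$(y_{sj},\zeta_j)$ from time $t_0$ on, where $j=i$ or $j$ is a follower with a
path to $i$ in this union. The function may depend on the graphs and on all of
$\sigma$. We require well-posedness: for every closed set of the union, the
loop formed by its agents and their exosystems has a unique solution from each
initial state, with locally integrable inputs. This class allows the followers
to exchange arbitrary messages along the edges.

\subsection{Switching Topologies}

Let $\Gamma_\infty$ be the set of values that $\sigma$ takes at arbitrarily
large times, and let $G_\infty$ be the union of the $G_k$,
$k\in\Gamma_\infty$. Since $\Gamma$ is finite, $\sigma(t)\in\Gamma_\infty$ for
all large $t$. Let $\cR_i$ consist of $i$ and the followers that have a path
to $i$ in $G_\infty$. This set is closed in $G_\infty$.

\subsection{Control Objective}

The tracking error is $e_i=D_{si}x_i+D_{wi}\omega_i+D_0x_0=\cD_iz_i$. The
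problem is \emph{solvable from $t_0$} if some distributed controller gives
$e_i(t)\to0$ for all $i$ and all $z(t_0)$.

\section{Coordinated Output Regulation with a Graph-Independent Observer}
\label{sec:main}

We first derive two necessary conditions. We then construct a controller that
works whenever they hold.

\subsection{Hidden Modes}

The states that agent $i$ and its ancestors cannot detect form the
$\cA$-invariant subspace
\[
\cN_i=\{\theta:\ \cC_{sj}P_je^{\cA t}\theta\equiv0,\
H_{jk}e^{\cA t}\theta\equiv0\ \text{ for all } j\in\cR_i,\
k\in\Gamma_\infty\}.
\]
It is the kernel of an observability matrix.

\begin{assumption}\label{as:net}
$\cD_iP_ie^{\cA t}\theta\to0$ for every $i$ and every $\theta\in\cN_i$.
\end{assumption}

\begin{lemma}\label{lem:nec1}
If the problem is solvable from a time $t_0$ such that
$\sigma(t)\in\Gamma_\infty$ for all $t\ge t_0$, then Assumption~\ref{as:net}
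holds.
\end{lemma}
\begin{proof}
Let $z^0$ be the closed-loop solution with $z^0(t_0)=0$, and let
$\theta\in\cN_i$. The function $z^0(t)+e^{\cA(t-t_0)}\theta$ solves the plant
equations with the same inputs, and it gives the same measurements to all
agents in $\cR_i$. By well-posedness, its components $z_j$, $j\in\cR_i$, are
those of the closed-loop solution from $\theta$. The error $e_i$ tends to zero
along both solutions, and the difference of the two errors is
$\cD_iP_ie^{\cA(t-t_0)}\theta$.
\end{proof}

We also use an agentwise version. Let $\cM_i$ be the unobservable subspace of
$\cA_i$ with the outputs $\cC_{si}$ and $\cC_{di}$.

\begin{assumption}\label{as:loc}
$\cD_ie^{\cA_it}\chi\to0$ for every $i$ and every $\chi\in\cM_i$.
\end{assumption}

\subsection{Regulated State Feedback Control Law}

\begin{assumption}\label{as:K}
For every $i$ there is $K_i$ such that $\cD_ie^{\cF_it}\to0$, where
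$\cF_i=\cA_i+\cB_iK_i$.
\end{assumption}

This condition has a classical test. Fix $i$, and put $\cV_0=\ker\cD_i$ and
$\cV_{r+1}=\ker\cD_i\cap\cA_i^{-1}(\cV_r+\operatorname{im}\cB_i)$. The
sequence becomes constant, with value $\cV^*$. Let $\cW$ be the sum of $\cV^*$
and the reachable subspace of $(\cA_i,\cB_i)$. Then $K_i$ exists if and only
if $\cX_i^+\subseteq\cW$ \cite[Theorem~4.4]{Wonham}.

\begin{lemma}\label{lem:nec2}
If the problem is solvable from some $t_0$, then Assumption~\ref{as:K} holds.
\end{lemma}
\begin{proof}
Suppose that $\cX_i^+\not\subseteq\cW$. Since $\cW$ is $\cA_i$-invariant,
there is a complex row $\psi\neq0$ with $\psi\cW=0$, $\psi\cA_i=\lambda\psi$
and $\operatorname{Re}\lambda\ge0$. Take a closed-loop solution with
$\psi z_i(t_0)\ne0$. As $\psi\cB_i=0$, the function $\psi z_i$ is a nonzero
multiple of $e^{\lambda t}$.

Choose a smooth $\varphi$ supported in $(0,1)$ with
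$\int\varphi(s)e^{\lambda s}ds\ne0$. Replace $z_i(t)$ by
$\int\varphi(s)z_i(t+s)\,ds$, and do the same with $u_i$ and $e_i$. This gives
a smooth trajectory of the agent on which $\psi z_i\not\to0$, while $e_i$ and
all its derivatives tend to zero.

We claim that $bz_i$ and all its derivatives tend to zero whenever the row $b$
annihilates $\cV_r$. This is clear for $r=0$. A row annihilating $\cV_{r+1}$
has the form $a\cD_i+b\cA_i$ with $b\cV_r=0$ and $b\cB_i=0$. Its product with
$z_i$ is $ae_i+\frac{d}{dt}(bz_i)$, so the claim follows by induction. Since
$\psi\cV^*=0$, we get $\psi z_i\to0$, a contradiction.
\end{proof}

\subsection{Carrier Signals}\label{sec:carrier}

Let Assumption~\ref{as:K} hold and shift the initial time to $0$. Fix $T>0$
and call $[\ell T,(\ell+1)T)$ \emph{frame} $\ell$. Signals on a frame are
written in the local time $t\in[0,T)$. During a frame, agent $i$ holds a
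\emph{code word} $c_i\in\R^M$ and runs
\begin{equation}\label{eq:ctrl}
\dot{\widehat z}_i=\cA_i\widehat z_i+\cB_iu_i,\qquad
u_i=K_i\widehat z_i+b_is_i,\qquad
s_i(t)=\sum_{r=1}^Mc_{ir}e^{\mu_{ir}t}.
\end{equation}
Measurements act only at the ends of frames, where $c_i$ and $\widehat z_i$
are reset. The closed loop is therefore well posed. Each agent is assigned one
of two types.
\begin{itemize}
\item A \emph{transmitting} agent uses $b_i=0$ and
$\widehat y_i=\cC_{di}\widehat z_i-\gamma_is_i$, with a constant vector
$\gamma_i(s)\equiv\gamma_i\ne0$.
\item A \emph{silent} agent must be visible. It uses $\widehat y_i=0$ and a
vector $b_i$ such that
$\gamma_i(s)=\cC_{di}(sI-\cF_i)^{-1}\cB_ib_i\not\equiv0$.
\end{itemize}
Such a vector $b_i$ exists because
\[
\cC_{di}(sI-\cF_i)^{-1}\cB_i
=C_{di}(sI-A_i)^{-1}B_i\,[I-K_i(sI-\cA_i)^{-1}\cB_i]^{-1}.
\]

Let $\pi$ be the product of the characteristic polynomials of
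$\cA,\cF_1,\dots,\cF_n$. Choose $nM$ distinct real numbers $\mu_{jr}$ with
$\pi(\mu_{jr})\ne0$ and $\gamma_j(\mu_{jr})\ne0$. Let $\cE$ be the space of
$\R^p$-valued functions annihilated by
$\pi(\frac d{dt})\prod_{j,r}(\frac d{dt}-\mu_{jr})$, with the norm
$\|f\|=\max_{[0,T]}|f|$. It is finite dimensional and shift invariant. A
nonzero element is analytic and so has finitely many zeros in $[0,T]$.

The error $\widetilde z_j=z_j-\widehat z_j$ obeys
$\dot{\widetilde z}_j=\cA_j\widetilde z_j$ between resets. Solving
\eqref{eq:ctrl} on frame $\ell$ gives
\begin{equation}\label{eq:v}
v_j=\cC_{dj}\widetilde z_j+w_j,\qquad
w_j(t)=\sum_{r=1}^Mc_{jr}\gamma_j(\mu_{jr})e^{\mu_{jr}t}
+\cC_{dj}e^{\cF_jt}\bar z_j .
\end{equation}
Here $\bar z_j=0$ for a transmitting agent, and
$\bar z_j=\widehat z_j(\ell T)-\sum_rc_{jr}(\mu_{jr}I-\cF_j)^{-1}\cB_jb_j$ for
a silent one. Thus $v_j\in\cE$, and the exponent $\mu_{jr}$ occurs in no $v_m$
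with $m\ne j$.

Define a linear map $\Psi_j:\cE\to\R^M$ by letting $(\Psi_jf)_r$ be the inner
product of $\gamma_j(\mu_{jr})/|\gamma_j(\mu_{jr})|^2$ with the coefficient of
$e^{\mu_{jr}t}$ in $f$. Then
\begin{equation}\label{eq:dec}
f_{ik}:=\sum_{j=1}^nl^k_{ij}v_j\in\cE,\qquad \Psi_jf_{ik}=l^k_{ij}c_j .
\end{equation}
Call $f\in\cE$ a \emph{branch} of $\rho_i$ on a frame if $f=\rho_i$ on a set
of positive measure. This definition does not refer to $\sigma$.

\begin{lemma}\label{lem:branch}
The branches of $\rho_i$ on a frame are exactly the functions $f_{ik}$ for
which $G_k$ is active in that frame.
\end{lemma}
\begin{proof}
An active graph $G_k$ is active on an interval, where $\rho_i=f_{ik}$ by
\eqref{eq:rho}. Conversely, a branch agrees with one of these finitely many
$f_{ik}$ on a set of positive measure, and hence equals it.
\end{proof}

\begin{remark}
If a bound $\delta$ on the number of graphs is known, then $\rho_i$ need not
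be stored. In the spirit of \cite{Vidal}, consider
$\int_0^T\prod_{r=1}^\delta|\rho_i-\phi_r|^2dt$ as a polynomial in
$(\phi_1,\dots,\phi_\delta)\in\cE^\delta$. Its coefficients are produced by
finitely many integrators. It vanishes exactly when the tuple contains every
branch, so the branches are the functions common to all its zeros.
\end{remark}

\subsection{Observer Design}\label{sec:obs}

Each agent collects linear equations $Q_i\theta=q_i$ for $\theta=z(0)$ and
uses the estimate $\widehat\theta_i=Q_i^\dagger q_i$. Initially $Q_i$, $q_i$
and $\widehat z_i$ are zero. On frame $\ell$, let $m_i$ list the entries of
$\widehat z_i(\ell T)$, $Q_i$ and $q_i$, padded with zeros to a common length
$M-1$. The code word is
\begin{equation}\label{eq:code}
c_i=e^{-\ell}\Bigl(1,\ \frac{m_i}{1+|m_i|}\Bigr).
\end{equation}

At the end of the frame, agent $i$ processes each branch $f$ as follows. It
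computes $l_j=e^\ell(\Psi_jf)_1$ for $j=1,\dots,n$. If $f=f_{ik}$, then
$l_j=l_{ij}^k$ by \eqref{eq:dec}. For every $j$ with $l_j\ne0$ it recovers
$c_j=\Psi_jf/l_j$, and from this $m_j$, $\widehat\theta_j$ and $w_j$. With
$Z_j(t)=\cC_{dj}P_je^{\cA(\ell T+t)}$, it forms the pair
\[
Z=\sum_{j:\,l_j\ne0}l_jZ_j,\qquad
h=f-\sum_{j:\,l_j\ne0}l_j\,(w_j-Z_j\widehat\theta_j).
\]
Its local output gives one more pair,
$Z=\cC_{si}P_ie^{\cA(\ell T+t)}$ and
$h=y_{si}-\cC_{si}\widehat z_i+Z\widehat\theta_i$. Let $J_i$ be the set of
$j\ne i$ such that $l_j\neq0$ for some branch. The agent then resets
\begin{equation}\label{eq:upd}
\begin{aligned}
[\,Q_i^+\ \ q_i^+\,]&=[\,Q_i\ \ q_i\,]+\sum_{j\in J_i}[\,Q_j\ \ q_j\,]
+\sum_{(Z,h)}\int_0^TZ^\top[\,Z\ \ h\,]\,dt,\\
\widehat z_i^+&=\widehat z_i
+P_ie^{\cA(\ell+1)T}(\widehat\theta_i^+-\widehat\theta_i).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:obs}
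For every $\sigma$ and $z(0)$ there is a time after which no $\widehat z_i$
jumps and $\widetilde z_i(t)=P_ie^{\cA t}\widetilde\theta_i$, with constant
vectors $\widetilde\theta_i\in\cN_i$.
\end{lemma}
\begin{proof}
The identity $\widetilde z_i(t)=P_ie^{\cA t}(\theta-\widehat\theta_i)$, in
absolute time, holds at $t=0$ and is preserved by the flow and by
\eqref{eq:upd}. Together with \eqref{eq:v} and Lemma~\ref{lem:branch}, it
shows that $h=Z\theta$ for every pair. By induction, $Q_i$ is positive
semidefinite and $Q_i\theta=q_i$. Hence $\theta-\widehat\theta_i$ is the
orthogonal projection of $\theta$ onto $\ker Q_i$.

The kernel of a sum of positive semidefinite matrices is the intersection of
their kernels. Thus $\ker Q_i$ can only shrink, and from some frame $\ell_*$
on it equals a fixed subspace $\cK_i$, for all $i$. From then on
$\widehat\theta_i$ is constant.

Each $G_k$ with $k\in\Gamma_\infty$ is active in some frame $\ell\ge\ell_*$.
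For that frame, \eqref{eq:upd} gives $\cK_i\subseteq\cK_j$ for every edge
$(j,i)$ of $G_k$ with $j\ne0$. It also shows that $H_{ik}e^{\cA t}$ and
$\cC_{si}P_ie^{\cA t}$ vanish on $\cK_i$ during the frame, and hence for all
$t$. This holds for every $i$. Following paths in $G_\infty$, we get
$\cK_i\subseteq\cK_j$ for all $j\in\cR_i$, and therefore
$\cK_i\subseteq\cN_i$.
\end{proof}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
For any finite graph set and any switching signal $\sigma$, the problem is
solvable from every initial time if and only if Assumptions~\ref{as:net} and
\ref{as:K} hold. In that case the controller \eqref{eq:ctrl},
\eqref{eq:code}, \eqref{eq:upd} makes every $e_i$ tend to zero exponentially,
from every initial time and plant state. This controller depends neither on
the graphs nor on $\sigma$, and every visible agent may be silent.
\end{theorem}
\begin{proof}
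Necessity follows from Lemmas~\ref{lem:nec1} and \ref{lem:nec2}. For
sufficiency, note that $\Gamma_\infty$ does not depend on the initial time,
and write $e_i=\cD_i\widetilde z_i+\cD_i\widehat z_i$. By Lemma~\ref{lem:obs}
and Assumption~\ref{as:net}, the first term is eventually an exponential
polynomial that tends to zero. After the last jump we have
$\dot{\widehat z}_i=\cF_i\widehat z_i+\cB_ib_is_i$. Both $\cD_ie^{\cF_it}$ and
$s_i$ decay exponentially, the latter because $|c_i|\le2e^{-\ell}$. By
variation of constants, so does the second term.
\end{proof}

The constant in front of the exponential depends on $\sigma$ and on the
initial state. Uniform bounds are the subject of Section~\ref{sec:case}.

\begin{corollary}\label{cor:root}
Let Assumptions~\ref{as:loc} and \ref{as:K} hold. The controller of
Theorem~\ref{thm:main} solves the problem whenever $G_\infty$ is rooted. If
$D_0e^{A_0t}\not\to0$, this condition is also necessary for solvability from
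every initial time.
\end{corollary}
\begin{proof}
Let $G_\infty$ be rooted, with grounded Laplacian
$L=\sum_{k\in\Gamma_\infty}L_k$, and let $\theta\in\cN_i$. The signals
$y_m=\cC_{dm}P_me^{\cA t}\theta$ satisfy $\sum_ml_{jm}y_m=0$ for $j\in\cR_i$.
Lemma~\ref{lem:graph}, applied to each coordinate, gives $y_i=0$. Hence
$P_i\theta\in\cM_i$, and Assumption~\ref{as:net} holds.

If $i$ cannot be reached from $0$ in $G_\infty$, then
$\sum_ml^k_{jm}=a^k_{j0}=0$ for $j\in\cR_i$ and $k\in\Gamma_\infty$. Every
$\theta$ whose only nonzero component is $x_0$ then lies in $\cN_i$, so
Assumption~\ref{as:net} forces $D_0e^{A_0t}\to0$.
\end{proof}

\begin{remark}\label{rem:comp}
Corollary~\ref{cor:root} contains the solvability statement of
\cite[Theorem~1]{Meng}. That theorem rests on a regulating feedback from an
observable reduced state \cite[Lemma~1]{Meng}. Its regulator equations
presuppose that the discarded modes do not enter $e_i$, a proviso that
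Example~1 shows to be needed. Such a feedback is a gain $K_i$ as in
Assumption~\ref{as:K} with $K_i\cM_i=0$. Then $e^{\cF_it}=e^{\cA_it}$ on
$\cM_i$, which gives Assumption~\ref{as:loc}. The condition of \cite{Meng} on
the connected time implies that a rooted graph recurs, so $G_\infty$ is
rooted. With this gain, our input is eventually $K_iz_i+b_is_i$, that is, the
state feedback of \cite{Meng} plus an exponentially vanishing term.
\end{remark}

\section{Case Studies}\label{sec:case}

The observer of Section~\ref{sec:obs} relies on exact data. We now add a
disturbance to $\dot z$ and noise to every $y_{si}$ and $\rho_i$. These
signals are measurable and bounded in norm by an unknown $\eps\ge0$. The
designer knows $T\ge\tau>0$, $\overline a\ge\underline a>0$ and an integer
$\delta\geq1$ for which the following holds.

\begin{assumption}\label{as:ujc}
There are at most $\delta$ graphs, and their nonzero weights lie in
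$[\underline a,\overline a]$. In every frame, the graphs whose total
activation time is at least $\tau$ have a rooted union.
\end{assumption}

The activation times may consist of arbitrarily short pieces, and no single
graph has to be rooted. Below, $C$, $\Lambda$, $\lambda$ and the constants in
$O(\cdot)$ depend only on the models, the design parameters and
$(T,\tau,\delta,\underline a,\overline a)$.

\subsection{Case I: the agents transmit}

We keep \eqref{eq:ctrl}, but reset $\widehat z_i$ only at the end of each
\emph{epoch} of $2n$ frames. Consider an epoch that starts at $t_*$, and
number its frames $\ell=0,\dots,2n-1$. On this epoch,
$\widetilde z_j(t_*+t)=e^{\cA_jt}\widetilde z_j(t_*)+O(\eps)$. We define $v_j$
by \eqref{eq:v} with this $O(\eps)$ term omitted. Then \eqref{eq:dec} remains
valid, and the measured $\rho_i$ equals $f_{ik}+O(\eps)$ while $G_k$ is
active.

Let $\Omega$ be the set of eigenvalues of $A_0,\dots,A_n$ in the closed right
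half plane. The elements of $\cE$ with exponents in $\Omega$ form a space
whose dimension $N$ does not depend on $M$. Fix a basis of it. Define the
linear map $\Theta_\ell:\cE\to\R^N$ by deleting all terms with exponents
outside $\Omega$, replacing $t$ by $t-\ell T$, and taking coordinates. Put
$V_j\chi=\Theta_0(\cC_{dj}e^{\cA_jt}\chi)$. Since $w_j$ has no exponent in
$\Omega$,
\begin{equation}\label{eq:theta}
\Theta_\ell v_j=\vartheta_j:=V_j\widetilde z_j(t_*)\qquad\text{on frame }\ell .
\end{equation}
Steps I--III estimate $\vartheta_i$ within one epoch.

\step{Step I: branch fitting}

Agent $i$ stores $\rho_i$ over a frame and picks any
$(\phi_1,\dots,\phi_\delta)\in\cE^\delta$ that minimizes
\[
\operatorname*{ess\,sup}_{t\in[0,T)}\ \min_{r}|\rho_i(t)-\phi_r(t)| .
\]
Let $\eta$ be the minimum and $E_r=\{t:|\rho_i(t)-\phi_r(t)|\le\eta\}$. The
index $r$ is \emph{accepted} if $|E_r|\ge\tau/\delta$. Let $\bar f_i$ be the
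sum of the $\phi_r$ over the accepted indices.

\begin{lemma}\label{lem:fit}
Let Assumption~\ref{as:ujc} hold. The minimum is attained. For each frame
there is a rooted graph, with nonzero weights in
$[\underline a/\delta,\delta\overline a]$ and grounded Laplacian
$[\bar l_{ij}]$, such that $\|\bar f_i-\sum_j\bar l_{ij}v_j\|\le C\eps$ for
all $i$.
\end{lemma}
\begin{proof}
A tuple containing all the $f_{ik}$ has cost $O(\eps)$, so the infimum $\eta$
is $O(\eps)$. Take a minimizing sequence. Along a subsequence, each component
either converges, or has norm tending to infinity and converges after
normalization. A component of the second kind tends to infinity in modulus at
all but finitely many $t$. At almost every $t$, the minimum over $r$ is
therefore eventually attained by a component of the first kind. The limits of
these components, completed by zeros, form a minimizer.

Next, there is $C$ such that
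\begin{equation}\label{eq:remez}
\|f\|\le C\sup_{t\in E}|f(t)|\qquad
\text{for all } f\in\cE \text{ and } E\subseteq[0,T]
\text{ with } |E|\ge\tau/\delta^2 .
\end{equation}
Otherwise, compactness gives $f$ with $\|f\|=1$ and
$|\{t\in[0,T]:|f(t)|\le s\}|\ge\tau/\delta^2$ for every $s>0$. This $f$ would
vanish on a set of positive measure.

Say that an accepted $r$ \emph{matches} $k$ if $G_k$ is active on a subset of
$E_r$ of measure at least $\tau/\delta^2$. In that case
$\|\phi_r-f_{ik}\|=O(\eps)$ by \eqref{eq:remez}. Every accepted $r$ has a
number $d_r\in\{1,\dots,\delta\}$ of matches. Moreover, the sets $E_r$ cover
almost all of the frame. If $G_k$ is active for time at least $\tau$, it is
thus active for time at least $\tau/\delta$ in some $E_r$. This $r$ is
accepted and matches $k$.

Let $\alpha_{ik}$ be the sum of $1/d_r$ over the $r$ that match $k$. Replacing
each accepted $\phi_r$ by the average of its matches gives
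$\bar f_i=\sum_k\alpha_{ik}f_{ik}+O(\eps)$. We have
$\sum_k\alpha_{ik}\le\delta$, each nonzero $\alpha_{ik}$ is at least
$1/\delta$, and $\alpha_{ik}>0$ if $G_k$ is active for time at least $\tau$.
The weights $\sum_k\alpha_{ik}a_{ij}^k$ define the required graph.
\end{proof}

The graph in Lemma~\ref{lem:fit} depends on the signals and is not known to
the agents.

\step{Step II: information sweep}

A \emph{sweep} occupies $n$ consecutive frames of an epoch. During a sweep,
agent $j$ keeps a fixed amplitude $g_j\ge0$ and updates a square matrix $X_j$
of size $N+n$, which starts at zero. Its code word lists $g_j$ and then the
entries of $X_j$, so $M=1+(N+n)^2$. Put
$\xi_j=(\vartheta_j,g_j\iota_j)\in\R^{N+n}$.

After frame $\ell$, agent $i$ forms
$\beta_i=(\Theta_\ell\bar f_i,(\Psi_1\bar f_i)_1,\dots,(\Psi_n\bar f_i)_1)$
and arranges the remaining entries of $\Psi_j\bar f_i$ as a matrix $Y_{ij}$.
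By \eqref{eq:dec}, \eqref{eq:theta} and Lemma~\ref{lem:fit},
\begin{equation}\label{eq:beta}
\beta_i=\sum_j\bar l_{ij}\xi_j+O(\eps),\qquad Y_{ij}=\bar l_{ij}X_j+O(\eps).
\end{equation}
The update is
$X_i^+=(X_i^\top X_i+\beta_i\beta_i^\top+\sum_jY_{ij}^\top Y_{ij})^{1/2}$, so
that for every $\chi$,
\begin{equation}\label{eq:X}
|X_i^+\chi|^2=|X_i\chi|^2+|\beta_i^\top\chi|^2+\sum_j|Y_{ij}\chi|^2 .
\end{equation}

\begin{lemma}\label{lem:sweep}
Let Assumption~\ref{as:ujc} hold. There is $\Lambda$, independent of the
amplitudes, such that for all $i$ and $\chi\in\R^{N+n}$,
\begin{align}
|X_i\chi|&\le\Lambda\bigl(\max_j|\xi_j^\top\chi|+\eps|\chi|\bigr)
&&\text{throughout the sweep and at its end,}\label{eq:up}\\
|\xi_i^\top\chi|&\le\Lambda\bigl(|X_i\chi|+\eps|\chi|\bigr)
&&\text{at the end of the sweep.}\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
Number the frames of the sweep $r=0,\dots,n-1$. Let $X_j^r$ be the value of
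$X_j$ during frame $r$, and let $X_j^n$ be its final value. By \eqref{eq:beta}
and \eqref{eq:X},
\[
\max_j|X_j^{r+1}\chi|\le
C\bigl(\max_j|X_j^r\chi|+\max_j|\xi_j^\top\chi|+\eps|\chi|\bigr).
\]
Since $X_j^0=0$, this proves \eqref{eq:up}.

Let $\bar G^r$ be the graph of Lemma~\ref{lem:fit} for frame $r$. Put
$\cS_n=\{i\}$, and let $\cS_r$ consist of $\cS_{r+1}$ and the followers with
an edge into $\cS_{r+1}$ in $\bar G^r$. For such an edge $(j,m)$ we have
$|\bar l_{mj}|\ge\underline a/\delta$. Hence \eqref{eq:beta} and \eqref{eq:X}
give $|X_j^r\chi|\le C(|X_m^{r+1}\chi|+\eps|\chi|)$. Also
$|X_j^r\chi|\le|X_j^{r+1}\chi|$. By backward induction,
\begin{equation}\label{eq:back}
\max_{j\in\cS_r}|X_j^r\chi|\le C(|X_i^n\chi|+\eps|\chi|),\qquad r=0,\dots,n .
\end{equation}
The $n+1$ sets $\cS_r$ are nested and have between $1$ and $n$ elements. Thus
$\cS_r=\cS_{r+1}=:\cS$ for some $r$. This set contains $i$ and is closed in
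$\bar G^r$. Apply Lemma~\ref{lem:graph} to $\bar G^r$ with
$y_j=\xi_j^\top\chi$, and then use \eqref{eq:beta} and \eqref{eq:X} for frame
$r$:
\[
|\xi_i^\top\chi|\le C\bigl(\max_{j\in\cS}|\beta_j^\top\chi|+\eps|\chi|\bigr)
\le C\bigl(\max_{j\in\cS_{r+1}}|X_j^{r+1}\chi|+\eps|\chi|\bigr).
\]
Now \eqref{eq:back} gives \eqref{eq:low}.
\end{proof}

\step{Step III: two-pass estimation}

An epoch consists of two sweeps. In the first, all amplitudes are zero. At its
end, agent $i$ chooses $g_i=\Lambda|X_i|$ for the second sweep. At the end of
the second sweep, for each $r=1,\dots,N$, it picks a vector $y\in[-1,1]^n$
that minimizes $|X_i(\iota_r,-y)|$ and sets $\widehat\vartheta_{ir}=g_iy_i$.

\begin{lemma}\label{lem:est}
Let Assumption~\ref{as:ujc} hold. Then
$\widehat\vartheta_i=\vartheta_i+O(\eps)$, and all code words of the epoch are
$O(\max_j|\vartheta_j|+\eps)$.
\end{lemma}
\begin{proof}
In the first sweep $\xi_j=(\vartheta_j,0)$, so Lemma~\ref{lem:sweep} gives
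\[
|\vartheta_j|\le g_j+\Lambda\eps,\qquad
g_j\le\Lambda^2\bigl(\max_m|\vartheta_m|+\eps\bigr).
\]
The second inequality and \eqref{eq:up} bound the code words. By the first,
for each $r$ there is $y^*\in[-1,1]^n$ with
$|\vartheta_{jr}-g_jy_j^*|\le\Lambda\eps$ for all $j$. In the second sweep,
$\xi_j^\top(\iota_r,-y)=\vartheta_{jr}-g_jy_j$. By \eqref{eq:up}, the
minimizer $y$ satisfies
\[
|X_i(\iota_r,-y)|\le|X_i(\iota_r,-y^*)|
\le\Lambda\bigl(\Lambda+\sqrt{n+1}\bigr)\eps .
\]
Then \eqref{eq:low} gives $|\vartheta_{ir}-g_iy_i|=O(\eps)$.
\end{proof}

The agents never divide by an amplitude and never identify the weights. This
is why the error stays linear in $\eps$ when some carriers are smaller than
the noise.

\step{Step IV: controller design}

Let $\Pi_i$ be the orthogonal projection whose kernel is the $\cA_i$-invariant
subspace $\cU_i=\cX_i^-+\cM_i$. Note that $V_i\cU_i=0$. In the first frame of
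the epoch, agent $i$ computes
\[
o_i=\int_0^Te^{\cA_i^\top t}\cC_{si}^\top(y_{si}-\cC_{si}\widehat z_i)\,dt
=W_i\widetilde z_i(t_*)+O(\eps),\qquad
W_i=\int_0^Te^{\cA_i^\top t}\cC_{si}^\top\cC_{si}e^{\cA_it}dt .
\]
Suppose that $V_i\chi=0$ and $W_i\chi=0$, and let $\chi^+$ be the component of
$\chi$ in $\cX_i^+$. Then $\cC_{si}e^{\cA_it}\chi\equiv0$, and separating
exponents gives $\cC_{si}e^{\cA_it}\chi^+\equiv0$. Since $\cC_{di}$ does not
involve $\omega_i$, the part of $\cC_{di}e^{\cA_it}\chi$ with exponents in
$\Omega$ is $\cC_{di}e^{\cA_it}\chi^+$, which therefore vanishes too. Thus
$\chi^+\in\cM_i$ and $\Pi_i\chi=0$. It follows that there is a matrix $R_i$
with $R_i(V_i\chi,W_i\chi)=\Pi_i\chi$ for all $\chi$. The reset at the end of
the epoch is
\begin{equation}\label{eq:reset}
\widehat z_i^+=\widehat z_i+\Xi_iR_i(\widehat\vartheta_i,o_i),\qquad
\Xi_i=e^{2nT\cA_i}.
\end{equation}

\begin{theorem}\label{thm:robust}
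Let Assumptions~\ref{as:loc} and \ref{as:K} hold. For the controller
\eqref{eq:ctrl}, \eqref{eq:reset} with transmitting agents, there are
$C,\lambda>0$ such that
\begin{equation}\label{eq:iss}
|e_i(t)|\le Ce^{-\lambda t}r_0+C\eps,\qquad
r_0=|z(0)|+\sum_j|\widehat z_j(0)|,
\end{equation}
for all $i$, all $t\ge0$, all initial states, all perturbations bounded by
$\eps$, and all graph sets and switching signals that satisfy
Assumption~\ref{as:ujc}. If $\eps=0$, the carriers and the jumps of
$\widehat z_i$ vanish for $t>2nT$. Conversely, Assumptions~\ref{as:loc} and
\ref{as:K} are necessary for the noise-free problem to be solvable for all
these topologies.
\end{theorem}
\begin{proof}
Let $\widetilde z_i^\nu$ be the error at the start of epoch $\nu=0,1,\dots$,
and put $\chi^\nu=(I-\Pi_i)\widetilde z_i^\nu\in\cU_i$. By
Lemma~\ref{lem:est}, the jump in \eqref{eq:reset} is
$\Xi_i\Pi_i\widetilde z_i^\nu+O(\eps)$. Hence
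$\widetilde z_i^{\nu+1}=\Xi_i\chi^\nu+O(\eps)$. Since $\Xi_i\chi^\nu\in\cU_i$,
\begin{equation}\label{eq:rec}
\Pi_i\widetilde z_i^{\nu+1}=O(\eps),\qquad
\chi^{\nu+1}=\Xi_i\chi^\nu+d^\nu,\qquad d^\nu\in\cU_i,\quad d^\nu=O(\eps).
\end{equation}
By Assumptions~\ref{as:loc} and \ref{as:K}, there is $\lambda>0$ such that
$|\cD_ie^{\cA_it}\chi|\le Ce^{-\lambda t}|\chi|$ for $\chi\in\cU_i$, and
$|\cD_ie^{\cF_it}|\le Ce^{-\lambda t}$. On epoch $\nu$,
\[
\cD_i\widetilde z_i(t)
=\cD_ie^{\cA_i(t-2nT\nu)}(\chi^\nu+\Pi_i\widetilde z_i^\nu)+O(\eps).
\]
Inserting \eqref{eq:rec} and summing a geometric series bounds this by
$Ce^{-\lambda t}r_0+C\eps$.

Since $\vartheta_j=V_j\Pi_j\widetilde z_j^\nu$, Lemma~\ref{lem:est} and
\eqref{eq:rec} show that the code words and the final jump are $O(r_0+\eps)$
in epoch $0$ and $O(\eps)$ in every later epoch. Between jumps,
$\dot{\widehat z}_i=\cF_i\widehat z_i+\cB_ib_is_i$. Variation of constants
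therefore gives the same bound for $\cD_i\widehat z_i$. This proves
\eqref{eq:iss} and the statement for $\eps=0$.

For the converse, take the constant graph with the edges $(0,i)$,
$i=1,\dots,n$, of weight $\underline a$. It satisfies Assumption~\ref{as:ujc},
and it has $\cR_i=\{i\}$ and $P_i\cN_i=\cM_i$. Apply Lemmas~\ref{lem:nec1} and
\ref{lem:nec2}.
\end{proof}

\subsection{Case II: the agents are silent}

\begin{corollary}\label{cor:silent}
Let Assumptions~\ref{as:loc} and \ref{as:K} hold and let all agents be
visible. Suppose that no $\cC_{di}e^{\cF_it}$ has an exponent in $\Omega$,
which is automatic for output synchronization, where $e_i=y_{di}-y_{d0}$. Then
the controller \eqref{eq:ctrl}, \eqref{eq:reset} with silent agents achieves
\eqref{eq:iss} under Assumption~\ref{as:ujc}. It uses only $y_{si}$ and
$\zeta_i$.
\end{corollary}
\begin{proof}
The type of the agents entered Case~I only through the fact, used in
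\eqref{eq:theta}, that $w_j$ has no exponent in $\Omega$. By \eqref{eq:v} and
the hypothesis, this remains true for silent agents. If $e_i=e_{di}$, then
$\cC_{di}e^{\cF_it}\to0$, so all its exponents have negative real parts.
\end{proof}

\section{Examples}\label{sec:ex}

Each example has two followers, and all edges of the graphs $G_k$ have weight
one.

\step{Example 1}

Solvability can depend on which rooted graph recurs. Take scalar systems
$\dot x_i=u_i$ with $A_0=0$, $S_1=-1$, $S_2=0$ and
\[
y_{si}=x_i-\omega_i,\qquad y_{di}=x_i,\qquad y_{d0}=x_0,\qquad
e_i=x_i-\omega_i-x_0 .
\]
The feedback $u_i=S_i\omega_i-e_i$ verifies Assumption~\ref{as:K}. For the
constant graph with the edges $(0,1)$ and $(0,2)$, a state with
$x_2=\omega_2=x_0=1$ lies in $\cN_2$ and has $e_2\equiv-1$. The problem is
then unsolvable, although the observability, stabilizability, invertibility
and zero conditions of \cite{Meng} hold.

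Now let the graphs be the empty graph and the single edges $(0,1)$ and $(1,2)$,
and let both edges recur, however briefly and rarely. Here $y_{s1}$ determines
$x_1$ and $\omega_1$, so $P_1\cN_1=\{0\}$ and $\cN_2=\{0\}$.
Theorem~\ref{thm:main} solves the problem with silent agents, although
Assumption~\ref{as:loc} fails.

\step{Example 2}

Theorem~\ref{thm:robust} cannot be obtained with linear controllers. Let
$\ddot y_{d0}=-y_{d0}$, $\ddot y_{di}=-y_{di}+u_i$ and $e_i=y_{di}-y_{d0}$,
with no offsets and no local outputs. The graphs are the empty graph and the
single edges $(0,1)$, $(2,1)$, $(0,2)$, $(1,2)$. Theorem~\ref{thm:robust} and
Corollary~\ref{cor:silent} apply with $T=\pi$, $\tau=0.4$ and $\delta=5$.

Consider finite-dimensional controllers with states $\eta_i$, in which
$\widehat y_i$ is linear in $\eta_i$, and $\dot\eta_i$ and $u_i$ are linear in
$(\eta_i,\zeta_i,\widehat\zeta_i)$. The coefficients may be locally bounded
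measurable functions of time, but do not depend on $\sigma$. Define
$\pi$-periodic weights by
\[
a_{12}=\tan t,\ \ a_{10}=1-\tan t\ \text{ on }[0,\tfrac\pi4),\qquad
a_{21}=\cot t,\ \ a_{20}=1-\cot t\ \text{ on }[\tfrac\pi4,\tfrac\pi2),
\]
with all other values zero. For these weights, $y_{d0}=0$, $y_{d1}=\sin t$,
$y_{d2}=\cos t$ and $\eta_i=0$ form a closed-loop solution, because
$\zeta_1=\zeta_2=0$.

Cut each of the two intervals into $m$ equal pieces, and divide each piece
between its two edges in proportion to the integrals of their weights. The
resulting periodic switching signals satisfy Assumption~\ref{as:ujc}, since
$(0,1)$ and $(0,2)$ are each active for time $\frac\pi4-\frac12\ln2>0.4$ per
frame. As $m\to\infty$, their weights converge weak-$*$ to those above. The
closed-loop matrix is affine in the weights. By Gronwall's inequality and the
Arzel\`a--Ascoli theorem, the solutions from the same initial state thus
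converge on bounded intervals to the solution above. A bound
$|e_1(t)|\le Ce^{-\lambda t}$ that is uniform in $m$ would give
$|\sin t|\le Ce^{-\lambda t}$, which is false.

\step{Example 3}

The condition on the exponents in Corollary~\ref{cor:silent} cannot be
dropped. Take the constant graph with the edges $(0,1)$ and $(1,2)$, and
scalar systems with $\dot x_i=u_i$, $A_0=S_1=1$, $y_{di}=x_i$, $y_{d0}=x_0$
and
\[
y_{s1}=(x_1,\omega_1),\qquad y_{s2}=x_2,\qquad
e_1=x_1-\omega_1-x_0,\qquad e_2=x_2-x_0 .
\]
Assumptions~\ref{as:loc} and \ref{as:K} hold, so silent agents can solve the
noise-free problem. Consider any controller that does so, with $u_i$ a causal
function of $(y_{si},\zeta_i)$.

Let $x_i^c$ be the solution from $x_1=x_2=0$, $x_0=c$, $\omega_1=-c$. Then
$x_1^c=e_1\to0$. The continuous functions that tend to zero form a separable
space in the supremum norm, and there are uncountably many $c$. So for every
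$\eps>0$ there are $c\ne c'$ with $\sup_t|x_1^c-x_1^{c'}|\le\eps$. Start from
the state given by $c'$ and add the noise $x_1^{c'}-x_1^c$ to $\zeta_2$. Agent
$2$ then receives the same data as for $c$. Hence $x_2=x_2^c$ and
$e_2=(c-c')e^t+o(1)$. Arbitrarily small noise thus defeats every
communication-free regulator for this system, whereas
Theorem~\ref{thm:robust} gives a robust one with scalar messages.

\section{Conclusions}\label{sec:con}

For switching among finitely many graphs and exact measurements, coordinated
output regulation is solvable from every initial time exactly when each agent
can be regulated by state feedback and the motions hidden from it and its
ancestors leave no lasting error. Neither a dwell time nor knowledge of the
graphs is needed, and visible agents need not communicate. Under uniform joint
connectivity with known bounds, the agentwise form of these conditions gives
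exponential convergence with a linear noise gain. We have not optimized the
constants or the controller dimension, both of which can be large. Reducing
them, and removing the common clock and the shared models, remain open.

\begin{thebibliography}{99}
\bibitem{Meng} Z. Meng, T. Yang, D. V. Dimarogonas, K. H. Johansson,
Coordinated output regulation of heterogeneous linear systems under switching
topologies, arXiv:1402.2583, 2014.
\bibitem{JLM} A. Jadbabaie, J. Lin, A. S. Morse, Coordination of groups of
mobile autonomous agents using nearest neighbor rules, IEEE Trans. Automat.
Control 48 (2003).
\bibitem{Moreau} L. Moreau, Stability of multiagent systems with
time-dependent communication links, IEEE Trans. Automat. Control 50 (2005).
\bibitem{WSA} P. Wieland, R. Sepulchre, F. Allg\"ower, An internal model
principle is necessary and sufficient for linear output synchronization,
Automatica 47 (2011).
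\bibitem{SuHuang} Y. Su, J. Huang, Cooperative output regulation with
application to multi-agent consensus under switching network, IEEE Trans.
Syst. Man Cybern. B 42 (2012).
\bibitem{Grip} H. F. Grip, T. Yang, A. Saberi, A. A. Stoorvogel, Output
synchronization for heterogeneous networks of non-introspective agents,
Automatica 48 (2012).
\bibitem{CLH} Y. Chen, T. Liu, J. Huang, Leader-following consensus over
jointly connected switching networks is achievable for exponentially unstable
linear systems, arXiv:2602.07975, 2026.
\bibitem{Xu} H. Xu, B. Wang, S. Liu, C. Shen, X. Meng, G. Wen, A network
transformation mapping approach to synchronization of multi-agent systems with
disconnected switching topologies, arXiv:2604.23203, 2026.
\bibitem{Mitra} A. Mitra, J. A. Richards, S. Bagchi, S. Sundaram, Distributed
state estimation over time-varying graphs: exploiting the age-of-information,
arXiv:2001.07006, 2020.
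\bibitem{Yang} T. Yang, H. F. Grip, A. Saberi, M. Zhang, A. A. Stoorvogel,
Synchronization in time-varying networks of non-introspective agents without
exchange of controller states, American Control Conference, 2014.
\bibitem{Zhang} M. Zhang, A. A. Stoorvogel, A. Saberi, Synchronization for
heterogeneous networks of weakly-non-minimum-phase, non-introspective agents
without exchange of controller states, American Control Conference, 2016.
\bibitem{KHY} H. Kobayashi, H. Hanafusa, T. Yoshikawa, Controllability under
decentralized information structure, IEEE Trans. Automat. Control 23 (1978).
\bibitem{AM} B. D. O. Anderson, J. B. Moore, Time-varying feedback laws for
decentralized control, IEEE Trans. Automat. Control 26 (1981).
\bibitem{XBL} L. Xiao, S. Boyd, S. Lall, A scheme for robust distributed
sensor fusion based on average consensus, Information Processing in Sensor
Networks, 2005.
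\bibitem{Vidal} R. Vidal, S. Soatto, Y. Ma, S. Sastry, An algebraic geometric
approach to the identification of a class of linear hybrid systems, IEEE
Conference on Decision and Control, 2003.
\bibitem{WLM} L. Wang, J. Liu, A. S. Morse, A hybrid observer for estimating
the state of a distributed linear system, arXiv:2208.02936, 2022.
\bibitem{Wonham} W. M. Wonham, Linear Multivariable Control: A Geometric
Approach, 3rd ed., Springer, 1985.
\end{thebibliography}
\end{document}
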